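# Matching Every Gaussian Estimator with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that guarantees for the Gaussian mean model carry over to all distributions with bounded covariance, for arbitrary parameter sets, target functionals and estimators. Take any Hilbert-valued estimator based on Gaussian observations in $\mathbb R^d$. We construct an estimator that uses $1+\varepsilon$ times as many heavy-tailed observations and has no larger squared-error risk at any parameter value, up to an exponentially small term. The sample size need only be linear in $d$, or in the intrinsic dimension of the parameter set. The same sample size reproduces the error probabilities of any Gaussian test or selection rule, up to a factor of five and a similar term. We also show that minimax confidence radii in any Hilbertian metric agree with the Gaussian ones up to universal constants, down to exponentially small failure probabilities. These results cannot follow from a normal approximation, since a Gaussian observation provably cannot be simulated from the data. The core technique replaces an estimator by one that is affine in each observation separately.

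## 1. Introduction

Much of what is known about optimal estimation was worked out for Gaussian data. This includes exact minimax constants, oracle inequalities, detection boundaries and rates for nonlinear functionals. It is natural to ask how much of this theory survives when only a bound on the covariance is available.

For a linear estimator under squared loss everything survives, because the risk depends only on the first two moments. In this sense Gaussian noise is the worst case for estimating an unconstrained mean, an observation that Hsu and Sabato (2016) take as their starting point. The argument breaks down when the estimator is nonlinear, or when high confidence is required. Hsu and Sabato address the second difficulty with a general reduction, a median-of-means rule for metric spaces, which multiplies the sample size by $\log(1/\delta)$.

Later work obtained Gaussian performance one problem at a time. Sharp results for a scalar mean are due to Catoni (2012) and Lee and Valiant (2021); see also van Parys and Zwart (2026). Lugosi and Mendelson (2019a) treat a vector mean in the Euclidean norm, and Lugosi and Mendelson (2019b) and Bartl and Mendelson (2025) treat other norms. For regression, see Lugosi and Mendelson (2020) and Li and Neykov (2026). These works design a robust procedure for a given problem, bound its error, and compare the bound with a benchmark. Such a comparison is not available when the Gaussian problem is itself unsolved.

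We compare the two models directly. Every Gaussian estimator has a counterpart that is essentially as accurate under every distribution with the same mean and no larger covariance. The parameter set need not be convex, the target need not be linear or smooth, and the coordinates may be arbitrarily dependent. For squared loss and for testing, the overhead in sample size is $1+o(1)$, so sharp constants are preserved. To our knowledge, no comparison of this generality was known, even up to constants.

The idea is that the second-moment argument for linear estimators also applies to *multi-affine* ones, and that this larger class is essentially complete. The expectation of any Gaussian estimator is an entire function of the mean. We expand it around a rough median-of-means estimate, to a degree proportional to the sample size, and estimate the resulting polynomial without bias.

Several ingredients are classical. Unbiased estimation of polynomials goes back to Hoeffding (1948). Expanding a functional around a pilot estimate and estimating the terms without bias is an established method (Nemirovski, 2000; Zhou, Li and Zhang, 2021; Koltchinskii and Li, 2023), and these works are the closest to our construction. They control the error through smoothness of the target or of an approximation to it. We expand the mean function of an arbitrary estimator, and control all its derivatives at once by that estimator's own risk, using the isometry of Bargmann (1961). A related universality across noise models, for low-degree tests, is studied by Kunisky (2024). Our high-confidence argument uses the selection rule of Hsu and Sabato, a tournament in the style of Birgé (2006), and an entropy argument in the style of Marton (1986).

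The results have three limitations. An upper bound on the covariance must be known. We make no claim of computational efficiency. Finally, metrics with no Hilbertian structure are not covered.

## 2. Overview of Main Results

### 2.1 Preliminaries

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$, and let $\mathbb H$ be a separable real Hilbert space with norm $\|\cdot\|$. The vectors $G,G_1,G_2,\dots$ are independent $\mathcal N(0,I)$. Estimators are measurable, and $C$ denotes a sufficiently large universal constant.

A sequence $X_1,\dots,X_n$ in $\mathbb R^d$ is an *admissible sample with mean $\mu$* if it is adapted to a filtration $(\mathcal F_i)$ and
$$\mathbb E[X_i\mid\mathcal F_{i-1}]=\mu,\qquad \operatorname{Cov}(X_i\mid\mathcal F_{i-1})\preceq I .$$
The main example is an i.i.d. sample with covariance at most $I$. Any other known positive definite bound reduces to this one by a linear change of variables.

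The mean lies in a known nonempty set $\Theta\subseteq\mathbb R^d$, and the goal is to estimate $\theta(\mu)$ for a given map $\theta$. In the Gaussian model the sample mean is sufficient. A Gaussian estimator is therefore a function $h(\mu+\sigma G)$, where $\sigma^{-2}$ is the sample size.

We measure the size of $\Theta$ by the smallest $D=D(\Theta)\ge1$ for which there is a set $U$ of at most $e^D$ unit vectors with
$$|v|\le 2\max_{u\in U}|\langle u,v\rangle|\qquad\text{for all }v\in\Theta-\Theta .\tag{1}$$
A $1/2$-net of the sphere shows that $D\le 2d$ always. The same argument gives $D=O(s\log(ed/s))$ for $s$-sparse vectors. For $p\times p$ matrices of rank at most $r$, it gives $D=O(rp)$, using the net of Candès and Plan (2011).

### 2.2 Squared Loss and Testing

Our first result compares whole risk functions, and not only their maxima.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $n\ge CD/\varepsilon^4$ and $\sigma^2\ge(1+\varepsilon)/n$. Let $\theta:\Theta\to\mathbb H$ and $h:\mathbb R^d\to\mathbb H$, and set*
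$$R_h(\mu):=\big(\mathbb E\|h(\mu+\sigma G)-\theta(\mu)\|^2\big)^{1/2}.$$
*Let $B$ be such that $R_h(\mu)\le B$ and $\|\theta(\mu)-\theta(\mu')\|\le B(1+|\mu-\mu'|)$ for all $\mu,\mu'\in\Theta$. Then there is an estimator $\hat\theta$ such that, for every $\mu\in\Theta$ and every admissible sample of size $n$ with mean $\mu$,*
$$\big(\mathbb E\|\hat\theta-\theta(\mu)\|^2\big)^{1/2}\le R_h(\mu)+Be^{-\varepsilon^4n/C}.$$

The number $B$ affects only the exponentially small term. Neither $h$ nor $\theta$ has to be continuous, so the theorem also covers discrete decisions.

**Corollary 2.** *Let $\varepsilon,n,\sigma$ be as in Theorem 1, and let $\theta$ and $h$ take values in a countable set. There is a rule $\hat\theta$ such that, for every $\mu\in\Theta$ and every admissible sample of size $n$ with mean $\mu$,*
$$\Pr[\hat\theta\ne\theta(\mu)]\le 5\Pr[h(\mu+\sigma G)\neq\theta(\mu)]+e^{-\varepsilon^4n/C}.$$

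The factor five does not depend on the number of possible decisions.

### 2.3 Estimation with High Confidence

Combining Theorem 1 with the usual median trick would cost a factor $\log(1/\delta)$ in sample size. The next result avoids this factor, and puts no condition on $\theta$.

**Theorem 3.** *Let $\theta:\Theta\to\mathbb H$, $\delta\in(0,1/3]$ and $r,m>0$. Suppose that some $h$ satisfies*
$$\Pr\big[\|h(\mu+G/\sqrt m)-\theta(\mu)\|>r\big]\le\delta\qquad\text{for all }\mu\in\Theta .$$
*If $n\ge C(m+D+\log(1/\delta))$, then there is a randomized estimator $\hat\theta$ such that, for $n$ i.i.d. observations with any mean $\mu\in\Theta$ and covariance at most $I$,*
$$\Pr\big[\|\hat\theta-\theta(\mu)\|>51r\big]\le\delta .$$

Write $r_{\rm Gauss}(n,\delta)$ and $r_{\rm heavy}(n,\delta)$ for the minimax confidence radii in the two models. The heavy-tailed model contains the Gaussian one. Hence, for a universal $C$ and all $n\ge C(D+\log(1/\delta))$,
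$$r_{\rm Gauss}(n,\delta)\;\le\; r_{\rm heavy}(n,\delta)\;\le\;51\,r_{\rm Gauss}(n/C,\delta).$$

Since $\theta$ is arbitrary, the theorem also applies to any separable metric whose $\alpha$-th power embeds isometrically in a Hilbert space, with $51^{1/\alpha}$ in place of $51$. This includes the $L_p$ distances for $1\le p\le2$ (Schoenberg, 1938), and thus the Hamming, total variation and Hellinger distances.

### 2.4 Applications and Lower Bounds

Section 6 extends the results to least squares regression, and Section 7 gives some concrete consequences. Section 8 shows that a sample size of order $D$ is necessary in general. It also shows that no analogous statement holds for arbitrary bounded losses.

## 3. The Core Techniques

### 3.1 Warm-up: Multi-affine Estimators

Call $f:(\mathbb R^d)^N\to\mathbb H$ *multi-affine* if it is affine in each of its $N$ arguments when the others are fixed. For such estimators, Gaussian noise is exactly the worst case.

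**Lemma 4.** *If $f$ is multi-affine and $X_1,\dots,X_N$ is admissible with mean $\mu$, then*
$$\mathbb E\|f(X_1,\dots,X_N)\|^2\le\mathbb E\|f(\mu+G_1,\dots,\mu+G_N)\|^2 .$$

**Proof.** Take the $G_i$ independent of the filtration, and replace $X_i$ by $\mu+G_i$ in the order $i=N,\dots,1$. At step $i$, condition on $\mathcal F_{i-1}$ and $G_{i+1},\dots,G_N$. As a function of its $i$-th argument, $f$ then has the form $x\mapsto a+A(x-\mu)$. Its conditional second moment at $X_i$ is $\|a\|^2+\operatorname{tr}(A\Gamma A^*)$, where $\Gamma\preceq I$ is the conditional covariance. This is at most $\|a\|^2+\operatorname{tr}(AA^*)$, the conditional second moment at $\mu+G_i$. ∎

For an entire function $F:\mathbb R^d\to\mathbb H$, a point $y$ and $\tau>0$, define
$$\|F\|_{y,\tau}^2:=\sum_{\alpha}\frac{\tau^{|\alpha|}}{\alpha!}\,\|\partial^\alpha F(y)\|^2 ,$$
where $\alpha$ ranges over multi-indices and $|\alpha|$ is the total degree. This is a norm, possibly infinite, and it is nondecreasing in $\tau$.

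**Lemma 5.** *Let $T:\mathbb R^d\to\mathbb H$ be a polynomial of degree at most $\ell<N$. There is a unique symmetric multi-affine $f_T$ of $N$ arguments with $f_T(y,\dots,y)=T(y)$ for all $y$. For every $\mu$, every admissible sample with mean $\mu$, and every $a\in\mathbb H$,*
$$\mathbb E\|f_T(X_1,\dots,X_N)-a\|^2\le\|T-a\|^2_{\mu,\,1/(N-\ell)} .$$

**Proof.** Let $(N)_j:=N(N-1)\cdots(N-j+1)$. For any base point $y$, Taylor's formula shows that
$$f_T(x_1,\dots,x_N):=\sum_{j=0}^{\ell}\frac1{(N)_j}\sum_{S\subseteq\{1,\dots,N\},\,|S|=j}\nabla^jT(y)\big[(x_i-y)_{i\in S}\big]\tag{2}$$
has the required properties.

For uniqueness, note that any symmetric multi-affine function can be written as $\sum_j\sum_{|S|=j}A_j[(x_i)_{i\in S}]$, with each $A_j$ symmetric and $j$-linear. If it vanishes on the diagonal, then every $A_j$ vanishes by polarization. In particular, (2) does not depend on $y$.

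We may therefore analyze (2) with $y=\mu$. When $x_i=\mu+G_i$, the terms belonging to different sets $S$ are orthogonal. Moreover,
$$\mathbb E\|\nabla^jT(\mu)[G_1,\dots,G_j]\|^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\|\partial^\alpha T(\mu)\|^2 .$$
There are $(N)_j/j!$ sets of size $j$, and $f_T-a=f_{T-a}$. So Lemma 4 gives
$$\mathbb E\|f_T(X_1,\dots,X_N)-a\|^2\le\sum_{|\alpha|\le\ell}\frac{\|\partial^\alpha(T-a)(\mu)\|^2}{(N)_{|\alpha|}\,\alpha!}.$$
The claim follows from $(N)_j\ge(N-\ell)^j$ for $j\le\ell$. ∎

### 3.2 Generalization to Arbitrary Estimators

The norm in Lemma 5 is also the one that measures Gaussian risk. This is the first part of the next lemma, which is Bargmann's isometry. The second part allows the base point to be moved.

**Lemma 6.**

1. *Suppose $\mathbb E\|h(y+\sigma G)\|^2<\infty$. Then $F(z):=\mathbb E\,h(z+\sigma G)$ is entire, and $\|F-a\|^2_{y,\sigma^2}=\mathbb E\|h(y+\sigma G)-a\|^2$ for all $a\in\mathbb H$.*
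2. *For every entire $F$, all points $\mu,c$ and all $\tau,t>0$, we have $\|F\|^2_{\mu,\tau}\le e^{|\mu-c|^2/t}\,\|F\|^2_{c,\tau+t}$.*

**Proof.** For the first part, let $H_\alpha$ be the Hermite polynomials, normalized so that $\mathbb EH_\alpha(G)^2=\alpha!$. A change of measure and the Hermite generating function give
$$F(y+\sigma v)=\mathbb E\big[h(y+\sigma G)\,e^{\langle G,v\rangle-|v|^2/2}\big]=\sum_\alpha\frac{v^\alpha}{\alpha!}\,\mathbb E[h(y+\sigma G)H_\alpha(G)].$$
By Cauchy–Schwarz, the series converges absolutely for every $v$. Thus $\sigma^{|\alpha|}\partial^\alpha F(y)=\mathbb E[h(y+\sigma G)H_\alpha(G)]$, and the claim is Parseval's identity for $h-a$.

For the second part, let $v=\mu-c$. Apply Cauchy–Schwarz to the expansion $\partial^\alpha F(\mu)=\sum_\beta\partial^{\alpha+\beta}F(c)\,v^\beta/\beta!$ to get
$$\|\partial^\alpha F(\mu)\|^2\le e^{|v|^2/t}\sum_\beta\frac{t^{|\beta|}}{\beta!}\|\partial^{\alpha+\beta}F(c)\|^2 .$$
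Multiply by $\tau^{|\alpha|}/\alpha!$ and sum over $\alpha$, using
$$\sum_{\alpha+\beta=\gamma}\frac{\tau^{|\alpha|}t^{|\beta|}}{\alpha!\,\beta!}=\frac{(\tau+t)^{|\gamma|}}{\gamma!}. \qquad∎$$

We now combine the two lemmas. Given $h$, $\sigma$, a center $c$, a sample size $N$ and $\varepsilon\in(0,1]$, let $T$ be the Taylor polynomial of $F(z)=\mathbb E\,h(z+\sigma G)$ at $c$, of degree $\ell=\lfloor\varepsilon N/8\rfloor$. We call $f_T$ the *multi-affine version of $h$ at $c$*.

**Proposition 7.** *Suppose that $\sigma^2\ge(1+\varepsilon)/N$ and $V:=\mathbb E\|h(c+\sigma G)-F(c)\|^2<\infty$. For every $\mu$ with $|\mu-c|\le\varepsilon^{3/2}/16$, every admissible sample with mean $\mu$, and every $a\in\mathbb H$,*
$$\big(\mathbb E\|f_T(X_1,\dots,X_N)-a\|^2\big)^{1/2}\le\big(\mathbb E\|h(\mu+\sigma G)-a\|^2\big)^{1/2}+\sqrt V\,e^{-\varepsilon^2N/128}.$$

**Proof.** Assume the right-hand side is finite. Set $\tau=(1+\varepsilon/4)/N$ and $t=\varepsilon/(4N)$, so that $1/(N-\ell)\le\tau\le\sigma^2$. By Lemma 5, the left-hand side is at most
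$$\|T-a\|_{\mu,\tau}\le\|F-a\|_{\mu,\sigma^2}+\|F-T\|_{\mu,\tau}.$$
By Lemma 6, the first term is the Gaussian root mean squared error.

The derivatives of $F-T$ at $c$ vanish up to order $\ell$, and agree with those of $F$ at higher orders. Both parts of Lemma 6 therefore give
$$\|F-T\|^2_{\mu,\tau}\le e^{|\mu-c|^2/t}\,\|F-T\|^2_{c,\tau+t}\le e^{|\mu-c|^2/t}\Big(\frac{\tau+t}{\sigma^2}\Big)^{\ell+1}V .$$
Here $|\mu-c|^2/t\le\varepsilon^2N/64$ and $\ell+1\ge\varepsilon N/8$. Also,
$$\frac{\tau+t}{\sigma^2}\le\frac{1+\varepsilon/2}{1+\varepsilon}\le e^{-\varepsilon/4}.$$
Hence $\|F-T\|^2_{\mu,\tau}\le Ve^{-\varepsilon^2N/64}$. ∎

Proposition 7 does not involve the dimension. The center has to be accurate only to a constant, even though $h$ may resolve structure at the scale $1/\sqrt N$.

### 3.3 Finding a Center

Median-of-means supplies such a center with exponentially high probability.

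**Lemma 8.** *Let $\rho\in(0,1]$, $b=\lceil(120/\rho)^2\rceil$, and let $K\ge\max\{D,3\}$ be an integer. There is an estimator $c$, with values in a countable subset of $\Theta$, such that for every admissible sample of size $Kb$ with mean $\mu\in\Theta$,*
$$\Pr[|c-\mu|>\rho]\le e^{-K}\qquad\text{and}\qquad\mathbb E\big[|c-\mu|^2\,\mathbb 1\{|c-\mu|>\rho\}\big]\le3e^{-K}.$$

**Proof.** Split the sample into $K$ consecutive groups of size $b$. For $u\in U$, let $m_u$ be a median of the group means in direction $u$. Let $\Delta(y):=\max_{u\in U}|\langle u,y\rangle-m_u|$. Take $c$ to be the first point of a fixed dense sequence in $\Theta$ with $\Delta(c)<\inf_\Theta\Delta+\rho/4$. By (1),
$$|c-\mu|\le2(\Delta(c)+\Delta(\mu))\le4\Delta(\mu)+\rho/2 .$$

Fix $t\ge\rho$. If $|c-\mu|>t$, then for some $u\in U$ at least $K/2$ group means err by more than $t/8$. By Chebyshev's inequality, each group does so with probability at most $64/(bt^2)$, conditionally on the earlier groups. A union bound over $u$ and over sets of groups gives
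$$\Pr[|c-\mu|>t]\le e^D\,2^K\Big(\frac{64}{bt^2}\Big)^{K/2}\le\Big(\frac{\rho}{et}\Big)^K .$$
Taking $t=\rho$ proves the first claim. Integrating the tail bounds the expectation by $\rho^2e^{-K}(1+2/(K-2))\le3e^{-K}$. ∎

## 4. Matching the Gaussian Risk

The estimator of Theorem 1 is the following.

> **Algorithm 1: Transfer of a Gaussian estimator**
>
> 1. Set $\rho=(\varepsilon/2)^{3/2}/16$, $b=\lceil(120/\rho)^2\rceil$, $K=\lfloor\varepsilon n/(4b)\rfloor$ and $N=n-Kb$.
> 2. Compute $c$ from the first $Kb$ observations, as in Lemma 8.
> 3. Evaluate the multi-affine version of $h$ at $c$, with parameter $\varepsilon/2$, on the other $N$ observations.
> 4. Return the projection $\hat\theta$ of the result onto the closed ball of radius $2B$ around $\theta(c)$.

**Proof of Theorem 1.** Since $b=O(\varepsilon^{-3})$, the assumption on $n$ gives $K\ge\max\{D,3\}$ and $K=\Omega(\varepsilon^4n)$. Also $N\ge(1-\varepsilon/4)n$, so $(1+\varepsilon/2)/N\le(1+\varepsilon)/n\le\sigma^2$.

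Condition on the first $Kb$ observations. The remaining ones form an admissible sample. Because $c\in\Theta$, we have $V\le R_h(c)^2\le B^2$.

If $|c-\mu|\le\rho$, then $\theta(\mu)$ lies in the ball of Step 4, so the projection cannot increase the error. By Proposition 7, the conditional root mean squared error is at most $R_h(\mu)+Be^{-\varepsilon^2N/512}$.

If $|c-\mu|>\rho$, we use $\|\hat\theta-\theta(\mu)\|\le B(3+|c-\mu|)$. By Lemma 8, this event contributes at most $24B^2e^{-K}$ to the mean squared error. Altogether,
$$\big(\mathbb E\|\hat\theta-\theta(\mu)\|^2\big)^{1/2}\le R_h(\mu)+Be^{-\varepsilon^2N/512}+5Be^{-K/2}.$$
Since $\varepsilon^4n\ge C$, the last two terms sum to at most $Be^{-\varepsilon^4n/C}$ when $C$ is large enough. ∎

**Proof of Corollary 2.** Identify the decisions with the standard basis vectors of $\ell_2$. If the Gaussian error probability at $\mu$ is $p$, then $R_h(\mu)^2=2p$. Apply Theorem 1 with $B=\sqrt2$, and return the index of a largest positive coordinate of the estimate, or a default if there is none.

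A wrong decision forces the squared error to be at least $1/2$. With $\eta=e^{-\varepsilon^4n/C}$, Markov's inequality bounds the error probability by $4(\sqrt p+\eta)^2\le5p+20\eta^2$. Enlarging $C$ absorbs the factor $20$. ∎

## 5. Matching the Gaussian Deviations

Proposition 7 controls only second moments. That gives small failure probabilities when the correct answer is unique, as in a test. It gives only constant confidence when any point of a ball is acceptable. To prove Theorem 3, we first generate a list of $\operatorname{poly}(1/\delta)$ candidates from overlapping subsamples. We then choose among them using tests.

### 5.1 Overlapping Subsamples

Given observations $X=(X_1,\dots,X_N)$ and a center $c$, define a *perturbed subsample* $\tilde X$ by
$$\tilde X_i:=c+2\omega_i(X_i-c)+g_i ,\tag{3}$$
where the $\omega_i\in\{0,1\}$ are fair coins and $g_i\sim\mathcal N(0,I)$, all independent. The next lemma shows that even a very unlucky sample has a non-negligible fraction of good perturbed subsamples. It is similar in spirit to reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013).

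**Lemma 9.** *Let $X_1,\dots,X_N$ be i.i.d. from a distribution $P$ with mean $\mu$ and covariance at most $I$, and let $|c-\mu|\le1/16$. Let $E\subseteq(\mathbb R^d)^N$ be a measurable set that has probability at least $1/2$ under every adapted sequence with conditional means $\mu$ and conditional covariances at most $4I$. Then for every $k>0$, with probability at least $1-e^{-k}$ over $X$,*
$$\Pr[\tilde X\in E\mid X]\ge\tfrac14e^{-18k}.$$

**Proof.** Let $\mathcal B$ be the set of samples for which the inequality fails, and suppose that $P^N(\mathcal B)>e^{-k}$. Let $Q=P^N(\,\cdot\mid\mathcal B)$. Let $q_i$ be the density, with respect to $P$, of the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ under $Q$. Relative entropy dominates squared Hellinger distance, so the chain rule gives
$$\sum_{i=1}^N\mathbb E_Q\int(1-\sqrt{q_i})^2\,dP\le\operatorname{KL}(Q\,\|\,P^N)<k.\tag{4}$$

We compare two laws of $(X,\omega,g)$. In both, $X\sim Q$, and all the $\omega_i$ and $g_i$ are independent given $X$. Under $Q_0$ they are distributed as in (3), so $Q_0[\tilde X\in E]<\frac14e^{-18k}$. Under $Q_1$ we take
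$$\Pr[\omega_i=1\mid X]=\pi_i:=\min\Big\{1,\frac1{2q_i(X_i)}\Big\},\qquad g_i\sim\mathcal N(\beta_i,I),$$
where
$$\beta_i:=\int(1-2q_i(x))_+\,(x-c)\,dP(x).$$

We first show that $\tilde X$ is well behaved under $Q_1$. Condition on $(X_j,\omega_j,g_j)_{j<i}$. Then $X_i$ still has density $q_i$, and $g_i$ is independent of $(X_i,\omega_i)$. The conditional mean of $\tilde X_i$ is
$$c+\int\min\{2q_i,1\}(x-c)\,dP+\beta_i=\mu .$$
For a unit vector $u$ we have $\int\langle u,x-c\rangle^2dP\le3/2$. The conditional variance of $\langle u,\tilde X_i\rangle$ is therefore at most
$$1+4\int\min\{q_i,\tfrac12\}\langle u,x-c\rangle^2\,dP\le4 .$$
By the assumption on $E$, it follows that $Q_1[\tilde X\in E]\ge1/2$.

We next show that $Q_1$ is close to $Q_0$. The relative entropy of a coin of bias $\pi$ from a fair coin is at most $(2\pi-1)^2$. Hence
$$\operatorname{KL}(Q_1\|Q_0)\le\sum_{i=1}^N\mathbb E_Q\big[(2\pi_i-1)^2+\tfrac12|\beta_i|^2\big].$$
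The quantity $q(\min\{2,1/q\}-1)^2$ equals $q$ for $q\le1/2$ and $(1-q)^2/q$ for $q\ge1/2$. In both cases it is at most $6(1-\sqrt q)^2$. By Cauchy–Schwarz and the inequality $(1-2q)_+\le2|1-\sqrt q|$, we also have $|\beta_i|^2\le6\int(1-\sqrt{q_i})^2dP$. Together with (4), these bounds give $\operatorname{KL}(Q_1\|Q_0)<9k$.

On the other hand, the data processing inequality for the event $\{\tilde X\in E\}$ gives
$$\operatorname{KL}(Q_1\|Q_0)\ge\tfrac12\log(4e^{18k})-\log2=9k .$$
This is a contradiction. ∎

### 5.2 Analysis

**Proof of Theorem 3.** Let $k=\log(4/\delta)$, so that $e^k\ge12$. Write $\theta_\star=\theta(\mu)$.

*Step 1: amplification in the Gaussian model.* Let $J=1320$ and $\sigma^2=1/(Jm)$. Given $Z\sim\mathcal N(\mu,\sigma^2I)$, form the $J$ vectors $Z+(G_j-\bar G)/\sqrt m$, where $\bar G$ is the average of $G_1,\dots,G_J$. They are independent $\mathcal N(\mu,I/m)$ vectors.

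Apply $h$ to each of them. Select the output that is the center of the smallest ball containing more than half of the outputs. If more than half are within $r$ of $\theta_\star$, then the selected one is within $r_1:=3r$ (Hsu and Sabato, 2016, Section 3.2). By Chernoff's bound and $\delta\le1/3$, this randomized estimator $h_1$ satisfies
$$\Pr[\|h_1(Z)-\theta_\star\|>r_1]\le(4\delta(1-\delta))^{J/2}\le\delta^{66}\le e^{-22k}.\tag{5}$$

*Step 2: the center.* Use Lemma 8 with $\rho=1/16$ and $K=\lceil\max\{D,k,3\}\rceil$. Except with probability $e^{-k}$, we have $|c-\mu|\le1/16$. Condition on such a $c$.

Take two further independent samples, each of size $N=\lceil\max\{8Jm,\,1408k\}\rceil$. The assumption on $n$ allows this. Below, Proposition 7 is used with $\varepsilon=1$, so its last term is at most $\sqrt Ve^{-11k}$.

*Step 3: an estimator with constant confidence.* The Gaussian kernel is positive definite. So there is a continuous map $\Phi$ from $\mathbb H$ to the unit sphere of a separable Hilbert space with
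$$\langle\Phi(a),\Phi(a')\rangle=\exp\big(-\|a-a'\|^2/(36r_1^2)\big).$$
Let $\phi(z)$ be the expectation of $\Phi(h_1(z))$ over the internal randomness of $h_1$. By Jensen's inequality and (5),
$$\mathbb E\|\phi(Z)-\Phi(\theta_\star)\|^2\le\tfrac1{18}+2e^{-22k}\le\tfrac1{16}.$$

Since $\sigma^2/4\ge2/N$, we may apply Proposition 7 to $z\mapsto\phi(2z)$, with the observations, $\mu$, $c$ and $\sigma$ all divided by two. We obtain a function $f$, not depending on $\mu$, with the following property. For every adapted sequence $X'$ with conditional means $\mu$ and conditional covariances at most $4I$,
$$\mathbb E\|f(X')-\Phi(\theta_\star)\|^2\le\big(\tfrac14+e^{-11k}\big)^2\le\tfrac18 .$$

Let $A(X')$ be the first point $a$ of a fixed dense sequence in $\mathbb H$ with $\|f(X')-\Phi(a)\|<1/2$, or a default point if there is none. With probability at least $1/2$, we have $\|f(X')-\Phi(\theta_\star)\|<1/2$. In that case such a point $a$ exists, and $\|\Phi(a)-\Phi(\theta_\star)\|<1$. This implies
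$$\|A(X')-\theta_\star\|\le6\sqrt{\log2}\;r_1\le5r_1 .$$

*Step 4: the list.* Draw $M=\lceil4ke^{18k}\rceil\le e^{20k}$ perturbed subsamples of the first sample, with independent coins and noise. Apply $A$ to each, obtaining $a_1,\dots,a_M$. Apply Lemma 9 to the set $E=\{x:\|A(x)-\theta_\star\|\le5r_1\}$. Except with probability $2e^{-k}$, some candidate $a_*$ is within $5r_1$ of $\theta_\star$. Condition on such a list.

*Step 5: the tournament.* Hold a match between every pair $i<j$ with $\|a_i-a_j\|>12r_1$. For such a pair, let
$$\phi_{ij}(z):=\Pr\big[\|h_1(z)-a_i\|\le\|h_1(z)-a_j\|\big].$$
Evaluate the multi-affine version of $\phi_{ij}$ at $c$ on the second sample. Candidate $i$ wins if the value is at least $1/2$, and candidate $j$ wins otherwise. Return a candidate that loses no match, or a default if there is none.

Consider a match involving $a_*$. Whenever $\|h_1(Z)-\theta_\star\|\le r_1$, the point $h_1(Z)$ is strictly closer to $a_*$ than to its opponent. By (5), $\phi_{ij}(Z)$ is within $e^{-11k}$, in root mean square, of the value in $\{0,1\}$ that favors $a_*$. Since $V\le1/4$, Proposition 7 and Markov's inequality show that $a_*$ loses the match with probability at most
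$$4\big(\tfrac32e^{-11k}\big)^2\le e^{-21k}.$$
Thus $a_*$ wins all its matches, except with probability $e^{-k}$.

In this event the returned candidate did not play against $a_*$. It is therefore within $12r_1$ of $a_*$, and within $17r_1=51r$ of $\theta_\star$. The total failure probability is at most $4e^{-k}=\delta$. ∎

## 6. Least Squares Linear Regression

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbb E[XX^\top]=I$, which amounts to knowing the second-moment matrix of the covariates. The best linear predictor is $w_\star=\mathbb E[YX]$, and the excess squared loss of $w$ is $|w-w_\star|^2$. Let $\xi=Y-\langle X,w_\star\rangle$. The linear model need not be well specified. We assume that $w_\star\in\Theta\subseteq\{w:|w|\le B_0\}$, and that for all unit vectors $u$,
$$\mathbb E[\xi^2\langle u,X\rangle^2]\le1,\qquad\mathbb E\langle u,X\rangle^4\le\kappa^2 .$$

**Corollary 10.** *Under these assumptions, Theorem 1, Corollary 2 and Theorem 3 hold for $n$ independent copies of $(X,Y)$, with $w_\star$ in place of $\mu$. The constant $C$ now depends on $\kappa$ and $B_0$.*

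**Proof.** For a fixed $w$, the vector $W_w:=w+(Y-\langle X,w\rangle)X$ has mean $w_\star$. By the triangle and Cauchy–Schwarz inequalities, its covariance is at most $(1+\kappa|w-w_\star|)^2I$. Let $\lambda_0=1+\kappa B_0$. Since $D$ is invariant under scaling, Theorem 3 applies directly to the observations $W_0/\lambda_0$.

For Theorem 1, apply Lemma 8 to $W_0/\lambda_0$ with $\rho=\varepsilon/(16\kappa\lambda_0)$, using at most $\varepsilon n/8$ examples. After rescaling, this gives $w$ with $\kappa|w-w_\star|\le\varepsilon/16$, except with probability $e^{-\Omega(\varepsilon^3n)}$. Then run Algorithm 1, with parameter $\varepsilon/4$, on the vectors $W_w/(1+\varepsilon/16)$ formed from the other examples, rescaling $\Theta$, $\theta$ and $h$ accordingly. The condition on $\sigma$ holds because
$$\frac{(1+\varepsilon/16)^2(1+\varepsilon/4)}{1-\varepsilon/8}\le1+\varepsilon .$$
If the first step fails, the projection in Algorithm 1 keeps the error at $O(B(1+B_0))$. This is absorbed in the remainder term. Corollary 2 follows from Theorem 1 as before. ∎

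The parameters $\kappa$ and $B_0$ thus have no effect on the leading term of the risk.

## 7. Other Applications

**Sparse estimation.** As $s\to\infty$ and $d/s\to\infty$, the Gaussian minimax squared risk over $s$-sparse vectors is $(2+o(1))\sigma^2s\log(d/s)$ (Donoho et al., 1992). Suppose also that $n/(s\log(d/s))\to\infty$. Apply Theorem 1 for each fixed $\varepsilon$, and then let $\varepsilon\to0$. The minimax squared risk over all distributions with covariance at most $I$ is
$$(2+o(1))\,\frac{s\log(d/s)}{n}.$$
By Corollary 10, the same upper bound holds for the excess loss in sparse regression, for fixed $\kappa$ and $B_0$. Here the design and the noise may both be heavy-tailed.

**Nonsmooth functionals.** The Gaussian minimax squared risk for estimating $\sum_j|\mu_j|$ over $\mathbb R^d$ is of order $\sigma^2d^2/\log d$ (Cai and Low, 2011). Theorem 1 applies with $B=O(\sqrt d)$. Hence for $n\ge Cd$, the heavy-tailed minimax risk is of order $d^2/(n\log d)$, with no independence between coordinates.

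**Adaptation and detection.** The bounds of Theorem 1 and Corollary 2 hold at each $\mu$ separately. Gaussian oracle inequalities for thresholding, model selection and singular value shrinkage therefore carry over with their leading constants when $n/D\to\infty$. The same is true of sharp thresholds for detection and for exact support recovery.

## 8. Lower Bounds

A restriction of the form $\log(1/\delta)=O(n)$ is needed already for a scalar mean (Devroye et al., 2016). We show that the restriction $D=O(n)$ is also needed, even if the Gaussian variance is inflated by an arbitrary constant.

**Proposition 11.** *For every $A\ge1$ there is a constant $C_A$ such that, for every $n$, there is a set $\Theta$ with $D(\Theta)\le C_An$ and the following properties. The hypothesis $\mu=0$ can be tested against $\Theta\setminus\{0\}$ from $\mathcal N(\mu,(A/n)I)$ with error probability at most $0.01$. Every test based on $n$ i.i.d. observations with covariance at most $I$ has worst-case error probability at least $0.47$.*

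**Proof.** Let $R\ge1$, $q=1/(1+R^2)$, $d=\lceil100q^{-n}\rceil$ and $\Theta=\{0,Re_1,\dots,Re_d\}$. The coordinate vectors satisfy (1), so $D\le\log d$. Comparing the largest Gaussian coordinate with $R/2$ errs with probability at most $d\exp(-nR^2/(8A))$. This is below $0.01$ for all $n$ once $R=R(A)$ is large enough.

Let $P_0$ have independent coordinates, equal to $R$ with probability $q$ and to $-1/R$ otherwise. It has mean zero and covariance $I$. Let $P_j$ be the same, except that coordinate $j$ always equals $R$. It has mean $Re_j$ and covariance at most $I$.

The likelihood ratio of $d^{-1}\sum_jP_j^n$ to $P_0^n$ is $S/(dq^n)$, where $S$ counts the coordinates that equal $R$ in all $n$ observations. Its variance under $P_0^n$ is at most $1/(dq^n)\le1/100$. The total variation distance is thus at most $0.05$, and the two error probabilities of any test sum to at least $0.95$. ∎

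One might hope to explain our results by converting the sample into an approximately Gaussian observation. This is impossible, however large $n$ is.

**Proposition 12.** *Let $A\ge1$, and let $Z\in\mathbb R^d$ be any randomized function of $n$ i.i.d. observations. There is a distribution with covariance at most $I$ and some mean $\mu$ under which the total variation distance between the law of $Z$ and $\mathcal N(\mu,(A/n)I)$ is at least $1-2\exp(-d/(8192A^2))$.*

**Proof.** Let $a=1/(8\sqrt{An})$. For $s\in\{\pm1\}^d$, let $P_s$ have independent coordinates, the $j$-th being $s_j/a$ with probability $a^2$ and zero otherwise. Its mean is $as$, and its covariance is at most $I$. With the convention $\operatorname{sign}(0)=1$, define
$$E_s:=\Big\{z:\ \frac1d\sum_js_j\operatorname{sign}(z_j)>\frac1{32A}\Big\}.$$
Under $\mathcal N(as,(A/n)I)$, the summands are independent signs with mean at least $1/(16A)$. By Hoeffding's inequality, $E_s$ has probability at least $1-\exp(-d/(2048A^2))$.

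Now draw $s$ uniformly and sample from $P_s$. Each sign $s_j$ is revealed independently, with probability at most $na^2=1/(64A)$. Given the sample and $Z$, the unrevealed signs are independent and uniform. So $\sum_js_j\operatorname{sign}(Z_j)$ is at most a sum of $d$ independent signs with mean at most $1/(64A)$. Hoeffding's inequality gives $\Pr[Z\in E_s]\le\exp(-d/(8192A^2))$ on average over $s$, and hence for some $s$. ∎

The proof exhibits a bounded loss, namely failure to output a point of $E_s$, for which the Gaussian model is far easier. Some restriction on the loss is therefore unavoidable. This parallels the distinction in information theory between a channel that is less noisy than another and a channel that can simulate it (Körner and Marton, 1977; Makur and Polyanskiy, 2018). Our example is a version of the standard one, which compares an erasure channel with a binary symmetric channel.

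## 9. Conclusion

Once the sample is large enough to locate the mean to constant accuracy, heavy tails cost essentially nothing for squared loss and for testing. They cost only constant factors for confidence radii in Hilbertian metrics. This holds whatever the parameter set and the target, so these heavy-tailed problems reduce to their Gaussian counterparts.

We do not know whether Theorem 3 holds in every metric space. Hilbertian structure enters its proof only in Step 3, so a constant-confidence estimator for admissible samples would suffice. It also remains open which efficient Gaussian estimators have efficient heavy-tailed counterparts.
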